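# The worst-case last-iterate rate of regularized gradient projection with equilibrium resolvent parameters of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Zhang proved that a regularized gradient-projection algorithm converges strongly to the minimum-norm common solution of an equilibrium problem and a constrained convex minimization problem. They assume that the resolvent parameters have bounded variation. We determine the rate that this assumption guarantees for the last iterate. Suppose that the parameters lie in $[a,b]\subset(0,\infty)$ and have variation at most a fixed $V\in(0,\min\{1,b-a\}]$, and that the regularization decays polynomially. Then the worst objective gap at step $N$, over normalized problems in Hilbert spaces, is
$$(\log N)^{-2\log_2\log\log N+O(1)}.$$
The lower bound holds for every regularization sequence in $[0,1]$. It uses a linear objective on a box of dimension $O(\log\log N)$ and nondecreasing parameters. We also allow $V$ to depend on $N$, and we show that a single problem in $\ell^2$ attains the constant $2$ along a subsequence.

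**Keywords:** Equilibrium problem, gradient projection, regularization, bounded variation, last iterate, lower bound.

**MSC:** 47J25, 47H09, 90C25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\log$ is the natural logarithm.

We consider two problems on $C$. The first is the equilibrium problem for a monotone bifunction $\varphi$, whose solution set is
$$EP(\varphi)=\{z\in C:\varphi(z,y)\ge0\ \text{ for all }y\in C\}.$$
The second is the minimization of a differentiable convex function $g:C\to\mathbb R$ whose gradient is $\frac1L$-inverse strongly monotone:
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\tfrac1L\|\nabla g(x)-\nabla g(y)\|^2 .$$
Let $U$ be its solution set and $g_*$ its optimal value. We assume $U\cap EP(\varphi)\ne\emptyset$ and put $q=P_{U\cap EP(\varphi)}(0)$.

In 2016, Tian and Zhang [12] introduced the following algorithm, with $x_1\in C$ and $0<\lambda<\frac2{2+L}$:
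$$\begin{cases}\varphi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)u_n .\end{cases}\tag{1.1}$$
They proved that $x_n\to q$ under two conditions:

* (i) $r_n>0$, $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$;
* (ii) $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

We ask how far this theorem can be made quantitative. Call a problem, together with its starting point, *normalized* if $\|q\|\le1$ and $\|x_1-q\|\le1$. This can always be arranged by passing to $C/R$, $g(R\,\cdot)/R^2$ and $\varphi(R\,\cdot,R\,\cdot)/R^2$, which changes none of the parameters. The distance $\|x_N-q\|$ has no uniform rate: take $C=[-1,0]$, $\varphi=0$, $x_1=0$ and $g(x)=cx$ with $c>0$ small. We therefore study the objective gap and the two residuals, which we combine into
$$d_n=\lambda\big(g(x_{n+1})-g_*\big)+\|x_n-u_n\|^2+\|u_n-x_{n+1}\|^2 .\tag{1.2}$$

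In 2017, Sabach and Shtern [9] obtained an $O(1/N)$ residual bound for anchored iterations of one nonexpansive mapping. Lieder [8] later found the sharp constant for Halpern's iteration. The argument of [9] gives $d_N=O(1/N)$ when $r_n$ is constant and $\beta_n$ is suitably chosen (Remark 3.6).

For variable resolvent parameters, rates for related iterations were proved by Leuştean and Pinto [7] and by Cheval [2]. Cheval and Leuştean [3] obtained $O(1/N)$ for the particular parameters $(n+2)/(n+1)$. These rates depend on how fast the parameter sequence converges, and give no decay in $N$ when only its variation is known. In 2026, Sulaver [11] determined how fast $r_n$ may tend to zero in a closely related scheme without losing strong convergence.

In this article we prove matching upper and lower bounds in terms of the variation. Fix $0<a<b$, $\lambda$, $L$ and $\{\beta_n\}$. Let $E_N(V)$ be the supremum of $g(x_N)-g_*$ over all normalized problems and all $\{r_n\}\subset[a,b]$ with
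$$\sum_{N/2\le n<N}|r_{n+1}-r_n|\le V.\tag{1.3}$$
For $0<V\le1$ put
$$m=m(N,V)=\log_2\frac{\log N}{1+\log(1/V)} .\tag{1.4}$$
Suppose that $\beta_n\in[0,1]$, that $\beta_n=O(n^{-\gamma})$ for some $\gamma>0$, and that $V\le\min\{1,b-a\}$. Theorems 3.4 and 3.5 show that, uniformly in $V$,
$$\log\frac1{E_N(V)}=\Big(2+O\Big(\frac1{\log m}\Big)\Big)\,m\log\frac mV\qquad(m\to\infty).\tag{1.5}$$
For fixed $V$ this is the rate in the abstract. Thus a bound on the variation does yield a uniform rate, faster than every negative power of $\log N$ and slower than every negative power of $N$. To our knowledge, both bounds are new.

The upper bound uses a two-index inequality modelled on those of Crandall and Liggett [5] and Kobayashi [6]. Here it must also accommodate a gradient step whose length does not follow $r_n$. The use of earlier iterates as reference points comes from last-iterate analyses such as that of Shamir and Zhang [10]. In the last section we apply both bounds to the theorem of Tian and Zhang.

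## 2. Preliminaries

As in [12], the bifunction $\varphi:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

* (A1) $\varphi(x,x)=0$;
* (A2) $\varphi(x,y)+\varphi(y,x)\le0$;
* (A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;
* (A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 4]). *For $r>0$ and $x\in H$ there is a unique $u=Q_rx\in C$ such that $\varphi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive, and its fixed point set is $EP(\varphi)$.*

If $u=Q_rx$ and $r'>0$, the definition and nonexpansiveness give
$$u=Q_{r'}\Big(u+\frac{r'}r(x-u)\Big),\qquad \|Q_{r'}x-u\|\le\Big|1-\frac{r'}r\Big|\,\|x-u\|.\tag{2.1}$$

For $\beta\in[0,1]$ write $G_\beta=P_C(I-\lambda(\nabla g+\beta I))$, and put $G=G_0$ and $\kappa=1-\lambda L/2\in(0,1)$. The fixed point set of $G$ is $U$, and $G_\beta$ is $(1-\lambda\beta)$-Lipschitz on $C$ [12, Section 3]. The next two estimates are standard; compare [13].

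**Lemma 2.2.** *For $u,p\in C$ and $z=G_\beta u$,*
$$\|Gu-Gp\|^2+\kappa\|(u-Gu)-(p-Gp)\|^2\le\|u-p\|^2,\tag{2.2}$$
$$\|z-p\|^2+2\lambda(g(z)-g(p))\le\|u-p\|^2+\|u-z\|^2+2\lambda\beta\|u\|\,\|z-p\|.\tag{2.3}$$

*Proof.* Put $v=\lambda(\nabla g(u)-\nabla g(p))$ and $w=u-p-v-(Gu-Gp)$. Firm nonexpansiveness of $P_C$ and the assumption on $\nabla g$ give
$$\|Gu-Gp\|^2\le\|u-p\|^2-\tfrac\kappa{1-\kappa}\|v\|^2-\|w\|^2\le\|u-p\|^2-\kappa\|v+w\|^2 .$$
This is (2.2).

Convexity, the $L$-Lipschitz continuity of $\nabla g$ and the projection inequality give
$$\lambda(g(z)-g(p))\le\lambda\langle\nabla g(u),z-p\rangle+\tfrac{\lambda L}2\|u-z\|^2\le\langle u-z-\lambda\beta u,z-p\rangle+\|u-z\|^2 .$$
Since $2\langle u-z,z-p\rangle=\|u-p\|^2-\|z-p\|^2-\|u-z\|^2$, we obtain (2.3). ∎

The following fact is immediate by induction on $t$.

**Lemma 2.3.** *Suppose that $z_{n+1}\ge\min\{Y,z_n+p_n\}-l_n$ for $s\le n<t$, where $p_n,l_n\ge0$. Then*
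$$z_t\ge\min\Big\{Y,\ z_s+\sum_{n=s}^{t-1}p_n\Big\}-\sum_{n=s}^{t-1}l_n .$$

## 3. Main results

In this section the problem is normalized, $0<\lambda<\frac2{2+L}$, $r_n\in[a,b]$ and $\beta_n\in[0,1]$. We put $\alpha_n=\lambda\beta_n$. The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $a,b,\lambda,L$.

Since $\|u_n-q\|\le\|x_n-q\|$ and $\|x_{n+1}-q\|\le(1-\alpha_n)\|u_n-q\|+\alpha_n\|q\|$, we have
$$\|x_n-q\|\le1,\qquad\|u_n-q\|\le1,\qquad\|x_{n+1}-Gu_n\|\le2\alpha_n .\tag{3.1}$$

We call $p\in C$ a *$\sigma$-solution* if $\|p-q\|\le1$ and
$$\lambda(g(p)-g_*)\le\sigma,\qquad\|p-Gp\|\le\sigma,\qquad\|p-Q_rp\|\le\sigma\quad(a\le r\le b).$$
In particular, $q$ is a $0$-solution.

**Lemma 3.1.** *If $p$ is a $\sigma$-solution, then*
$$\|x_{n+1}-p\|\le\|x_n-p\|+2\sigma+2\alpha_n,\tag{3.2}$$
$$\tfrac\kappa3d_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+K(\sigma+\alpha_n).\tag{3.3}$$
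*Moreover, $x_{n+1}$ is a $K(\sqrt{d_n}+\alpha_n)$-solution.*

*Proof.* Inequality (3.2) follows from (3.1) and the nonexpansiveness of $G$ and $Q_{r_n}$.

The points $p,Gp,Q_{r_n}p,x_n,u_n,Gu_n,x_{n+1}$ all lie in the unit ball about $q$. Hence replacing $Gp$ and $Q_{r_n}p$ by $p$, and $Gu_n$ by $x_{n+1}$, changes the squared norms below by at most $K(\sigma+\alpha_n)$. Firm nonexpansiveness of $Q_{r_n}$, (2.2) and (2.3) therefore give, respectively,
$$\begin{aligned}\|u_n-p\|^2+\|x_n-u_n\|^2&\le\|x_n-p\|^2+K\sigma,\\ \|x_{n+1}-p\|^2+\kappa\|u_n-x_{n+1}\|^2&\le\|u_n-p\|^2+K(\sigma+\alpha_n),\\ \|x_{n+1}-p\|^2+2\lambda(g(x_{n+1})-g_*)-\|u_n-x_{n+1}\|^2&\le\|u_n-p\|^2+K(\sigma+\alpha_n).\end{aligned}$$
Adding these with weights $1$, $1-\kappa/3$ and $\kappa/3$ proves (3.3).

Taking $p=q$ shows that $d_n\le K$, so $\lambda(g(x_{n+1})-g_*)\le K\sqrt{d_n}$. Also
$$\|x_{n+1}-Gx_{n+1}\|\le2\alpha_n+\sqrt{d_n},\qquad\|x_{n+1}-Q_{r_n}x_{n+1}\|\le3\sqrt{d_n}.$$
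By (2.1), the last bound extends to all $r\in[a,b]$ with a larger constant. ∎

Next we compare the sequence with itself at two different times. Put $F(i,j)=\|x_i-x_j\|^2$.

**Lemma 3.2.** *Let $r_i\ge r_j$ and $\theta=1-r_j/r_i$. Then*
$$F(i+1,j+1)\le(1-\theta)F(i,j)+\theta F(i+1,j)+2\theta(d_i+d_j)+K(\alpha_i+\alpha_j).$$

*Proof.* Put
$$f=u_i-x_{i+1},\qquad z=u_i-u_j-\theta f,\qquad\xi=(1-\theta)(x_i-u_i)-(x_j-u_j).$$
By (2.1) and firm nonexpansiveness of $Q_{r_j}$, we have $\langle u_i-u_j,\xi\rangle\ge0$. Furthermore,
$$z+\xi=(1-\theta)(x_i-x_j)+\theta(x_{i+1}-x_j),\qquad z=(1-\theta)(u_i-u_j)+\theta(x_{i+1}-u_j).$$
Consequently,
$$\begin{aligned}(1-\theta)F(i,j)+\theta F(i+1,j)&\ge\|z+\xi\|^2\ge\|z\|^2-2\theta\langle f,\xi\rangle+\|\xi\|^2\\&\ge\|z\|^2-\theta^2\|f\|^2\\&=(1-\theta)\|u_i-u_j\|^2+\theta\|x_{i+1}-u_j\|^2-\theta\|f\|^2 .\end{aligned}$$
By (3.1),
$$\|u_i-u_j\|^2\ge F(i+1,j+1)-K(\alpha_i+\alpha_j).$$
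By (2.3) with $u=u_j$ and $p=x_{i+1}$,
$$\|x_{i+1}-u_j\|^2\ge F(i+1,j+1)-2\lambda(g(x_{i+1})-g_*)-d_j-K\alpha_j .$$
It remains to note that $\|f\|^2+2\lambda(g(x_{i+1})-g_*)\le2d_i$. ∎

The following lemma is the main step. Up to a small error, it bounds the displacement over short times by the total displacement multiplied by the variation of $r_n$.

**Lemma 3.3.** *Let $s<t$ and $h$ be positive integers. Suppose that $x_s$ is a $\sigma$-solution, that $\alpha_n\le\bar\alpha$ for $s\le n<t$, and that $\sum_{n=s}^{t-1}|r_{n+1}-r_n|\le\varepsilon\le1$. Put*
$$D=\max_{s\le n\le t}\|x_n-x_s\|,\qquad\Delta=\max_{\substack{s\le i,j\le t\\|i-j|\le h}}\|x_i-x_j\|,\qquad\zeta=h\sigma+\frac1h+(t-s)\bar\alpha .$$
*Then $\Delta\le K(\varepsilon D+\sqrt\zeta)$.*

*Proof.* Let $\ell=2bh/a$, and define
$$\tau_n=\sum_{l=s}^{n-1}r_l,\qquad\psi(\tau)=\frac{4(|\tau|-bh)_+^2}{(bh)^2},\qquad\Phi(i,j)=F(i,j)-\psi(\tau_i-\tau_j).$$
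Then $\Phi(i,j)=F(i,j)$ if $|i-j|\le h$. Since $F\le4$, we have $\Phi(i,j)\le0$ if $|i-j|\ge\ell$. For $s\le n<t$ put
$$w_n=\max\{|r_l-r_n|:s\le l<t,\ |l-n|\le\ell\},\qquad\mu_n=w_n(d_n+h^{-2})+\bar\alpha .$$

First, we derive a recursion for $\Phi$. Let $s\le i,j<t$, $|i-j|\le\ell$ and $r_i\ge r_j$, and put $\theta=1-r_j/r_i$. Passing from $(i+1,j+1)$ to $(i,j)$ changes the argument of $\psi$ by $r_j-r_i$. Passing to $(i+1,j)$ changes it by $r_j$. With weights $1-\theta$ and $\theta$, these changes have mean zero and second moment $\theta r_ir_j\le\theta b^2$. As $\psi'$ is $8/(bh)^2$-Lipschitz,
$$(1-\theta)\psi(\tau_i-\tau_j)+\theta\psi(\tau_{i+1}-\tau_j)\le\psi(\tau_{i+1}-\tau_{j+1})+4\theta h^{-2}.$$
Since $\theta\le\min\{w_i,w_j\}/a$, Lemma 3.2 gives
$$\Phi(i+1,j+1)\le(1-\theta)\Phi(i,j)+\theta\Phi(i+1,j)+K(\mu_i+\mu_j).$$
Put $W_n=\sum_{l=s}^{n-1}\mu_l$ and $\Psi(i,j)=\Phi(i,j)-K_1(W_i+W_j)$. Because $1-\theta\ge a/b$, we can choose $K_1$ so that $K_1((1-\theta)\mu_i+\mu_j)$ dominates the last error term. Then
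$$\Psi(i+1,j+1)\le(1-\theta)\Psi(i,j)+\theta\Psi(i+1,j).\tag{3.4}$$
The function $\Psi$ is symmetric, so the case $r_j\ge r_i$ is obtained by exchanging the indices.

Next, we bound $\Psi$ on $[s,t]^2$. If $|i-j|>\ell$, then $\Psi(i,j)\le0$. If $j=s$ and $i-s\le\ell$, then (3.2) gives
$$\Psi(i,s)\le2\|x_i-x_s\|\le K\zeta,$$
and the case $i=s$ is symmetric. At every other pair, (3.4) bounds $\Psi$ by a convex combination of values with a smaller index sum. Induction on this sum shows that $\Psi\le K\zeta$ everywhere. Hence
$$\Delta^2\le K\zeta+2K_1W_t.\tag{3.5}$$

Finally, we estimate $W_t$. Let $s\le n_1<n_2\le t$ with $n_2-n_1\le2\ell+1$, so that $\|x_{n_1}-x_{n_2}\|\le K\Delta$. Summing (3.3) with $p=x_s$ gives
$$\sum_{n=n_1}^{n_2-1}(d_n+h^{-2})\le K\big(D\|x_{n_1}-x_{n_2}\|+\zeta\big)\le K(D\Delta+\zeta).$$
Now $w_n$ is at most the sum of $|r_{l+1}-r_l|$ over $s\le l<t$ with $|l-n|\le\ell$. Interchanging the sums, we find
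$$W_t\le K\varepsilon(D\Delta+\zeta)+(t-s)\bar\alpha .$$
Thus (3.5) gives $\Delta^2\le K\varepsilon D\Delta+K\zeta$, which proves the lemma. ∎

**Theorem 3.4** (upper bound). *Assume in addition that $\beta_n\le Bn^{-\gamma}$, where $B>0$ and $0<\gamma\le1$. There are constants $K$ and $m_0$, depending only on $a,b,\lambda,L,B,\gamma$, with the following property. If $0<V\le1$, condition (1.3) holds and $m=m(N,V)\ge m_0$, then every normalized problem satisfies*
$$d_{N-1}\le\Big(\frac{KV}m\Big)^{2m-4\log_2m}.$$

*Proof.* In this proof $K$ may also depend on $B$ and $\gamma$, and $m_0$ is taken sufficiently large.

First, we choose nested time windows. Put $\delta=(V/m)^{2m}$ and $M=N^{\gamma/2}$. Let $k$ be the largest integer with $M^{2^{-k-1}}\ge\delta^{-5}$, that is, with
$$2^{k+1}\le\frac{\gamma\log N}{20m\log(m/V)} .$$
The ratio $\log(m/V)/(1+\log(1/V))$ lies between $1$ and $\log m$. Therefore
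$$m-2\log_2m\le k\le m.\tag{3.6}$$
For $0\le j\le k+1$ let $h_j=\lfloor\delta^2M^{2^{-j}}\rfloor$. Then $h_0\le N/2$, every $h_j$ is at least $\delta^{-2}$, and
$$h_{j+1}\le\delta\sqrt{2h_j}\le h_j/2\qquad(0\le j\le k).\tag{3.7}$$
For $n\ge N/2$ we have $\alpha_n\le\bar\alpha:=KM^{-2}$, and $h_0\bar\alpha\le K\delta^2$. Let $D_j$ be the diameter of $\{x_n:N-h_j\le n\le N\}$.

By (3.3) with $p=q$, we have $\sum_{n=N-h_0}^{N-1}d_n\le K$. Thus, for $0\le j\le k$, some $n\in[N-h_j,N-h_{j+1})$ has $d_n\le K/h_j$. Put $s_j=n+1$. By Lemma 3.1, $x_{s_j}$ is a $\sigma_j$-solution with $\sigma_j=Kh_j^{-1/2}$, and (3.7) gives
$$h_{j+1}\sigma_j\le K\delta.\tag{3.8}$$

Next, we compare consecutive diameters. For $0\le j<k$ put
$$\varepsilon_j=\sum_{N-h_j\le n<N-h_{j+2}}|r_{n+1}-r_n|\le V.$$
Apply Lemma 3.3 with $s=s_j$, $t=N-h_{j+2}$ and $h=h_{j+1}$. Here $D\le D_j$ and $\zeta\le K\delta$. So the points $x_n$ with $N-h_{j+1}\le n\le t$ form a set of diameter at most $K(\varepsilon_jD_j+\sqrt\delta)$.

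This set contains $p=x_{s_{j+1}}$. For the remaining indices $t\le n\le N$, inequalities (3.2) and (3.8) give
$$\|x_n-p\|\le\|x_t-p\|+2h_{j+2}(\sigma_{j+1}+\bar\alpha)\le\|x_t-p\|+K\delta .$$
Hence, for a constant $K_2\ge1$,
$$D_{j+1}\le K_2\big(\varepsilon_jD_j+\sqrt\delta\big)\qquad(0\le j<k).$$

Finally, we iterate this inequality. Each increment of $r_n$ occurs in at most two of the $\varepsilon_j$, so $\sum_j\varepsilon_j\le2V$. The inequality of arithmetic and geometric means gives $\prod_j\varepsilon_j\le(2V/k)^k$. Using $D_0\le2$, $\varepsilon_j\le1$ and $m/2\le k\le m$, we get
$$D_k\le K_2^k\big(2(2V/k)^k+k\sqrt\delta\big)\le(KV/m)^k .$$
By (3.3) with $n=N-1$ and $p=x_{s_k}$,
$$d_{N-1}\le K(D_k^2+\delta)\le(KV/m)^{2k}.$$
For large $m_0$ we have $KV/m\le1$, and (3.6) completes the proof. ∎

We now show that the gain of a factor $V/m$ in each window cannot be improved. The example is a chain of coordinates. The resolvent makes each coordinate push the next one away from zero, and the gradient step cancels this push as long as it stays below a threshold. Each increase of $r_n$ releases one more coordinate, which moves much faster than its predecessor.

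**Theorem 3.5** (lower bound). *Let $\{\beta_n\}\subset[0,1]$ be arbitrary. Let $0<V\le\min\{1,b-a\}$ and $a\le r_*\le b-V$, and suppose that $m=m(N,V)$ exceeds a constant depending only on $b$. Then there exist an integer $t_1\in(N/2,N)$, nondecreasing parameters $r_n\in(r_*,r_*+V]$ for $t_1\le n<N$, and a normalized problem such that*
$$g(x_N)-g_*\ge\frac a{8b}\Big(\frac V{8bm}\Big)^{2m+10}$$
*for every choice of $r_1,\dots,r_{t_1-1}\in[a,r_*]$. In this problem $C$ is a box of dimension at most $m+1$, $g$ is linear, $x_1=P_C(0)$, and $\varphi(x,x')=b^{-1}\langle S(x-q),x'-x\rangle$ for a skew-symmetric matrix $S$.*

*Proof.* **The parameters.** Put $\eta=V/(8bm)\le1/8$, and let $k$ be the largest integer with $N^{2^{-k}}\ge\eta^{-3}$. By (1.4), $1\le k\le m$ when $m$ is large. Define
$$\omega_j=\eta(\eta N)^{-2^{-j}},\qquad\rho_j=\frac{r_*}b+8j\eta\le1\qquad(0\le j\le k).$$
The $\omega_j$ increase with $j$, and the choice of $k$ gives
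$$\omega_0=\frac1N,\qquad\omega_{j+1}^2=\eta\omega_j,\qquad\eta^7\le\omega_k\le\eta^3,\qquad\omega_j\le\eta^2\omega_{j+1}\quad(0\le j<k).\tag{3.9}$$
Put $t_0=1$, $t_{k+1}=N$, and $t_j=t_{j+1}-\lfloor1/\omega_j\rfloor$ for $1\le j\le k$. Then $N-t_1\le N\sum_{j\ge1}\eta^{2j}<N/2$.

Call $[t_j,t_{j+1})$ *stage $j$*. It has at most $1/\omega_j$ steps, and at least $1/(2\omega_j)$ steps if $j\ge1$. In stage $j\ge1$ we set $r_n=b\rho_j$.

Let $i$ be the last stage among $1,\dots,k$ in which the sum of the $\alpha_n$ exceeds $\eta$. Put $i=0$ if there is no such stage.

**The problem.** We use coordinates indexed by $i,\dots,k$, with unit vectors $e_j$. Coordinates outside this range are read as zero. Put
$$Y_j=\tfrac12\eta^{\,j-i+1},\qquad c_i=\eta\omega_iY_i,\qquad c_j=\rho_{j-1}\omega_jY_{j-1}\quad(j>i).$$
For all $i\le j\le k$ we then have
$$\rho_0\eta\omega_jY_j\le c_j\le\omega_jY_j/\eta.\tag{3.10}$$
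Define
$$q=-e_i,\qquad C=q+\prod_{j=i}^k[0,Y_j],\qquad g(x)=\frac1\lambda\langle c,x\rangle,\qquad(Sy)_j=\omega_{j+1}y_{j+1}-\omega_jy_{j-1},$$
and take $\varphi$ as in the statement.

Since $S$ is skew-symmetric, (A1)–(A4) hold. The gradient of $g$ is constant, so it is $\frac1L$-inverse strongly monotone. Moreover, $U=\{q\}\subset EP(\varphi)$ and $x_1=P_C(0)=q+Y_ie_i$, so the problem is normalized.

Write $y(n)=x_n-q$ and $v(n)=u_n-q$, and let $[\,\cdot\,]_j$ denote projection onto $[0,Y_j]$. Algorithm (1.1) becomes
$$\begin{aligned}v_j(n)&=\Big[y_j(n)+\frac{r_n}b\omega_jv_{j-1}(n)-\frac{r_n}b\omega_{j+1}v_{j+1}(n)\Big]_j,\\ y_j(n+1)&=\big[(1-\alpha_n)v_j(n)+\alpha_n\mathbf 1_{\{j=i\}}-c_j\big]_j .\end{aligned}\tag{3.11}$$

**Later coordinates stay at zero.** Let $j>i$ and $n<t_j$, so that $r_n/b\le\rho_{j-1}$. If $y_j(n)=0$, then (3.11) gives $v_j(n)\le\rho_{j-1}\omega_jY_{j-1}=c_j$, and hence $y_j(n+1)=0$. Since $y_j(1)=0$, we have $v_j(n)\le c_j$ for all $n<t_j$. It follows that
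$$\frac{r_n}b\omega_{j+1}v_{j+1}(n)\le\omega_{j+1}^2Y_j=\eta\omega_jY_j\qquad(i\le j<k,\ n<t_{j+1}).\tag{3.12}$$
For $j=k$ this term is absent from (3.11).

**Each coordinate rises during its stage.** We prove by induction that
$$y_j(t_{j+1})\ge(1-3\eta)Y_j\qquad(i\le j\le k).\tag{3.13}$$
In stage $i$, (3.11), (3.12) and $v_i(n)\le1/2$ give
$$y_i(n+1)\ge\min\{Y_i,\ y_i(n)+\alpha_n/2\}-2\eta\omega_iY_i .$$
If $i=0$, this coordinate starts at $Y_i$. If $i\ge1$, the terms $\alpha_n/2$ in this stage add up to more than $\eta/2=Y_i$. In both cases Lemma 2.3 proves (3.13) for $j=i$.

Now let $j>i$, and assume (3.13) for $j-1$. In one iteration, the two decreases of coordinate $j-1$ in (3.11) add up to at most
$$\omega_jY_j+\alpha_nY_{j-1}+c_{j-1}.$$
Summed over stage $j$, each of these three terms is at most $\eta Y_{j-1}$. For the first this follows from $Y_j=\eta Y_{j-1}$, for the second from the choice of $i$, and for the third from (3.9) and (3.10). Hence $v_{j-1}(n)\ge(1-6\eta)Y_{j-1}$ throughout stage $j$, and
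$$\rho_j\omega_jv_{j-1}(n)\ge(\rho_{j-1}+2\eta)\omega_jY_{j-1}=c_j+2\omega_jY_j .$$
Together with (3.11) and (3.12), this yields
$$y_j(n+1)\ge\min\{Y_j-c_j,\ y_j(n)+2\omega_jY_j\}-(\eta\omega_j+\alpha_n)Y_j .$$
Stage $j$ has between $1/(2\omega_j)$ and $1/\omega_j$ steps, so Lemma 2.3 gives
$$y_j(t_{j+1})\ge Y_j-c_j-2\eta Y_j .$$
Since $c_j\le\eta^2Y_j$, this proves (3.13).

**The gap.** By (3.13), $y_k(N)\ge Y_k/2$. Using $\lambda<1$, (3.9), (3.10) and $Y_k\ge\eta^{k+1}/2$, we conclude that
$$g(x_N)-g_*\ge\frac{c_kY_k}2\ge\frac{\rho_0}2\eta\omega_kY_k^2\ge\frac a{8b}\eta^{2k+10}\ge\frac a{8b}\eta^{2m+10}.\qquad∎$$

Take $r_*=a$ and keep $r_n$ constant before $t_1$ and from $N-1$ on, with initial value $a$. The resulting sequence is nondecreasing and has total variation at most $V$. Taking logarithms in Theorems 3.4 and 3.5 now gives (1.5).

**Remark 3.6.**

1. Let $r_n$ be constant and $\beta_n=B/(n+B)$ with $\lambda B\ge2$. The steps $s_n=\|x_{n+1}-x_n\|$ satisfy $s_{n+1}\le(1-\alpha_{n+1})s_n+2|\alpha_{n+1}-\alpha_n|$. The induction of [9] gives $s_n=O(1/n)$, and (3.3) with $p=q$ gives $d_n=O(1/n)$. So the slow rate is caused by the variation of $r_n$.
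2. The lower bound concerns the last iterate of (1.1). Under the assumption on $\beta_n$ in Theorem 3.4, summing (3.3) gives $\min_{N/2\le n<N}d_n=O(N^{-\gamma})$ for all $\{r_n\}\subset[a,b]$.

## 4. Application

We now return to the theorem of Tian and Zhang. In this section $\beta_n\in[0,1]$ and $\beta_n=O(n^{-\gamma})$ for some $\gamma>0$. This includes $\beta_n=1/(n+1)$, which satisfies (ii) and is used in the experiments of [12].

**Corollary 4.1.** *Let $V_0=\min\{1,b-a\}$.*

1. *For fixed $V\in(0,V_0]$,*
$$E_N(V)=(\log N)^{-2\log_2\log\log N+O(1)}.$$
*The same formula holds if the parameters are required to be nondecreasing with total variation at most $V$.*
2. *Let $V_N\in(0,V_0]$. Then $E_N(V_N)=O(N^{-c})$ for some $c>0$ if and only if $V_N=O(N^{-c'})$ for some $c'>0$.*

*Proof.* For fixed $V$ we have $m=\log_2\log N+O(1)$. Both bounds then have the form $\exp(-2m\log m+O(m))$, which proves the first part.

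Suppose that $V_N=O(N^{-c'})$. Fix a large number $m'$ with $2^{-m'}<c'$. For large $N$ we have $V_N\le V':=eN^{-2^{-m'}}\le1$ and $m(N,V')=m'$. Theorem 3.4 gives $E_N(V_N)=O(V')$.

If there is no such $c'$, then $m=m(N,V_N)\to\infty$ along a subsequence. Since $m\le\log_2\log N$, Theorem 3.5 gives, along this subsequence,
$$\log\frac1{E_N(V_N)}\le Km\big(\log m+2^{-m}\log N\big)=o(\log N).\qquad∎$$

In Theorem 3.5 the problem depends on $N$. Our last result uses one problem and one parameter sequence.

**Theorem 4.2.** *For every problem with $U\cap EP(\varphi)\ne\emptyset$ and every $\{r_n\}$ satisfying condition (i), the sequence (1.1) satisfies*
$$\limsup_{N\to\infty}\frac{\log\big(g(x_N)-g_*\big)}{\log\log N\cdot\log_2\log\log N}\le-2,$$
*where $\log0=-\infty$. For each $\{\beta_n\}$ as above, equality holds for some problem in $\ell^2$ with a linear objective and some bounded nondecreasing positive sequence $\{r_n\}$.*

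*Proof.* Under (i), the parameters lie in some interval $[a,b]\subset(0,\infty)$, and (1.3) holds with $V=1$ for large $N$. After normalization, Theorem 3.4 gives the inequality.

For equality, take $[a,b]=[1,2]$ and $V_l=2^{-l}$ for $l\ge1$. Put $N_0=1$. Choose $N_l\ge2N_{l-1}$ so large that Theorem 3.5 applies and $m_l=m(N_l,V_l)\ge e^{l^2}$. Apply that theorem with $N_l$, $V_l$ and $r_*^{(l)}=1+\sum_{l'<l}V_{l'}$. It prescribes $r_n$ on a final part of $[N_{l-1},N_l)$, and we put $r_n=r_*^{(l)}$ on the rest of this interval. The resulting sequence is nondecreasing and lies in $[1,2]$, so it satisfies (i).

Scale the $l$-th problem by $2^{-l}$, which multiplies its iterates by $2^{-l}$ and its gaps by $4^{-l}$. Before scaling, the boxes, the vectors $c$ and the matrices $S$ are bounded uniformly in $l$. The product of the scaled boxes is therefore a closed convex subset of $\ell^2$. The sum of the objectives is a continuous linear functional, and the sum of the bifunctions satisfies (A1)–(A4). The blockwise solutions form the unique common solution.

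Both steps of (1.1) act block by block, and each block has a nonnegative gap. Hence
$$g(x_{N_l})-g_*\ge\frac{4^{-l}}{16}\Big(\frac{2^{-l}}{16m_l}\Big)^{2m_l+10}=\exp\big(-(2+o(1))\,m_l\log m_l\big).$$
Since $m_l\sim\log_2\log N_l$, equality follows. ∎
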